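# Absorb and Learn: End-to-End Guarantees for Absorbing Discrete Diffusion on Spectrally Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence guarantees for absorbing discrete diffusion assume an accurate score. We show that such a score can be learned for every spectrally independent distribution on sequences of length $d$, with no parametric, graphical or sparsity assumption. The main step is an approximation theorem: the absorbing denoiser is within $\exp(-\Omega(\sqrt K))$ in $L^2$ of a polynomial of degree $K$, at a rate independent of the dimension and the vocabulary size. Least squares followed by uniformization therefore learns the early-stopped distribution in total KL divergence with $d^{O(\log^2 d)}$ samples and time. When the data scores are also bounded, we determine the sample complexity, which is $d^{\Theta(\log d)}$. Without early stopping, the same class requires $2^{\Omega(d)}$ samples, even under the condition that Liang et al. use to remove early stopping from sampling. A latent-variable form of their condition restores the quasi-polynomial guarantee for the data distribution itself.

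## 1 Introduction

An absorbing discrete diffusion model masks the tokens of a sequence independently and generates data by reversing this process. Liang, Huang, Lai, Shroff and Liang [1] proved that the reversal needs a number of steps nearly linear in the length $d$. They also allowed the mask to be an ordinary token of the vocabulary, and showed that early stopping is then unnecessary if this token is likely enough. Later work sharpened the step counts [2].

These results assume that the score error, *summed over all $d$ positions*, is at most $\varepsilon$. Each position must then be predicted to accuracy about $\varepsilon/d$, and its score is a function of $d-1$ other tokens. For which distributions can this be achieved with less than exponentially many samples?

Existing minimax bounds scale with the size of the state space or of the support [3, 4, 5]. Both are exponential in $d$ when the data have a positive entropy rate. Algorithms for graphical models [6, 7] are efficient, but they require interactions of bounded order, a property that hidden variables destroy.

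We show that a bound on posterior covariances is enough. For a separate mask token, this bound is spectral independence [8], the standard criterion for rapid mixing. To our knowledge, no subexponential learning guarantee in total KL divergence or total variation was known for the early-stopped laws of this class.

| Target | KL error | Assumptions | Upper bound | Sample lower bound |
|---|---|---|---|---|
| $q_\delta$ | $\varepsilon$ | 1 | $d^{O(\log^2 d)}$ samples and time | $d^{\Omega(\log d)}$ |
| $q_\delta$ | $\varepsilon$ | 1, 2 | $d^{O(\log d)}$ samples | $d^{\Omega(\log d)}$ |
| $q_0$ | $\varepsilon$ | 1, 2 | | $2^{\Omega(d)}$ |
| $q_0$ | $\varepsilon$ | 3 | $d^{O(\log^2 d)}$ samples and time | $d^{\Omega(\log d)}$ |
| $q_0$ | $\varepsilon d$ | 1 | $\mathrm{poly}(d)$ samples and time | |

*Table 1: Results of this paper, with all parameters except $d$ fixed. Here $q_0$ is the data law and $q_\delta$ is its early-stopped version. Theorem 5 gives the parameter ranges for the lower bounds.*

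### 1.1 Our Contributions

1. **Polynomial approximation of absorbing scores:** Degree $O(\log^2(1/\xi))$ suffices for $L^2$ error $\xi$, whatever the dimension, the vocabulary size and the smallest token probability (Theorem 1).
2. **An end-to-end guarantee:** Polynomial regression produces a score that meets the accuracy assumption of [1] in quasi-polynomial time (Theorem 2).
3. **The optimal sample exponent:** For bounded data scores, marginals of order $O(\log d)$ determine the early-stopped law up to small error. The resulting bound of $d^{O(\log d)}$ samples is optimal up to the constant in the exponent (Theorems 3 and 5).
4. **The role of early stopping:** A likely mask token removes early stopping from sampling, but not from learning (Theorem 5). It removes it from learning too when the token is likely conditionally on a spectrally independent hidden layer (Theorem 4).

## 2 Preliminaries of Absorbing Discrete Diffusion

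The data law $q_0$ lives on $[S]^d$, where $S\ge2$ and one token is called [MASK]. As in [1], this token may or may not occur in the data. We identify a sequence with the set of its non-mask (position, token) pairs. A data point is thus a random subset $X$ of $\Omega=[d]\times([S]\setminus\{\mathrm{MASK}\})$, with $|X|\le d$. We write $\mu$ for its law and $\rho(A)=\mathbb P(A\subseteq X)$. A *face* is a set $A$ with $\rho(A)>0$.

The **forward process** masks each token at rate one. Take independent uniform marks $U_l\in[0,1]$ and put
$$Y_\alpha=\{l\in X:U_l\le\alpha\}.$$
The law $\pi_\alpha$ of $Y_\alpha$ is the forward marginal $q_t$ at $\alpha=e^{-t}$. For $0<\alpha<1$, its support is the set of faces. Given $Y_\alpha=y$, the unrevealed part $X\setminus y$ has law
$$\mu^{y,\alpha}(W)\ \propto\ \mu(y\cup W)(1-\alpha)^{|W|},\qquad W\cap y=\emptyset .$$
We use the same formula at $\alpha=0$, where it describes conditioning on $y\subseteq X$.

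The **reverse process** is $(Y_\alpha)$ with $\alpha$ increasing. It starts at the all-mask state $\emptyset$ and adds $l$ at rate $m_\alpha(y,l)/(1-\alpha)$, where
$$m_\alpha(y,l)=\mathbb P(l\in X\setminus y\mid Y_\alpha=y)$$
is the *denoiser*. Put $\omega=\alpha/(1-\alpha)$. For $A$ disjoint from $y$, Bayes' rule gives
$$\pi_\alpha(y\cup A)/\pi_\alpha(y)=\omega^{|A|}\,\mathbb P(A\subseteq X\mid Y_\alpha=y).\tag{1}$$
In particular, the score is $s_t=\omega m_\alpha$.

A **sampler** replaces $m$ by an estimate $\hat m$ and stops at time $\delta$. Throughout the learning results we write
$$\beta=e^{-\delta},\qquad u=1-e^{-\delta}.$$
Let $p$ be the output law, let $\hat s_t=\omega\hat m_\alpha$, and let $\Phi(a,b)=a\log(a/b)-a+b$. Our estimates are bounded, and bounded away from zero wherever $m>0$. The change-of-measure formula for jump processes [9] and data processing then give
$$\mathrm{KL}(q_\delta\|p)\le\varepsilon_{\rm score}:=\int_0^\beta\mathbb E\sum_l\Phi\big(m_\alpha(Y_\alpha,l),\hat m_\alpha(Y_\alpha,l)\big)\frac{d\alpha}{1-\alpha}.\tag{2}$$
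The right side equals $\int_\delta^\infty\mathcal L_{SE}(\hat s_t)\,dt$, the integrated score entropy that [1, Assumption 3] takes to be small. We will use the inequality $\Phi(a,b)\le(a-b)^2/b$.

Finally, $\mathcal P_K$ is the span of the functions $y\mapsto\mathbf 1\{A\subseteq y\}$ with $|A|\le K$. These are the polynomials of degree at most $K$ in the one-hot encoding.

## 3 Main Results

### 3.1 Polynomial Approximation of Absorbing Scores

**Assumption 1 (Spectral Independence).** There is $\kappa\ge1$ such that, for every face $y$, every $\alpha\in[0,1)$ and every $v\in\mathbb R^\Omega$, a random set $W\sim\mu^{y,\alpha}$ satisfies
$$\mathrm{Var}\Big(\sum_{l\in W}v_l\Big)\le\kappa\,\mathbb E\sum_{l\in W}v_l^2 .$$

The assumption covers the following cases.

* If the mask does not occur in the data, then $\mu^{y,\alpha}$ does not depend on $\alpha$. Assumption 1 is then spectral independence under all pinnings [8], and it is preserved when coordinates are hidden.
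* In that setting, it holds if every pinning with $f$ free sites has a Glauber spectral gap of at least $1/(\kappa f)$. This follows by applying the Poincaré inequality to additive functions, as in [10].
* Suppose that the generating polynomial of $\mu$ and its nonzero partial derivatives are log-concave on the positive orthant, as for matroid bases [11]. Then $\kappa=1$. Indeed, the Hessian of the logarithm of the relevant derivative is a positive multiple of $\mathrm{Cov}(\mathbf 1_W)-\mathrm{diag}(\mathbb E\mathbf 1_W)$.

**Theorem 1.** *There is a universal constant $C_0$ with the following property. Suppose that Assumption 1 holds. Let $0<\alpha<1$, and let $k\ge1$ and $K\ge C_0\kappa k^2(1-\alpha)^{-\kappa}$ be integers. Then every real function $g$ satisfies*
$$\min_{P\in\mathcal P_K}\big\|\mathbb E[g(X)\mid Y_\alpha]-P(Y_\alpha)\big\|_2\le20e^{-k}\|g(X)\|_2 .$$

Taking $g=\mathbf 1\{l\in X\}$ gives the approximation of the denoiser.

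**Comparison with earlier approximation results:** Chandrasekaran, Gaitonde, Moitra and Vasilyan [12] derive low-degree approximations for high-temperature measures from noise sensitivity. When the noise sensitivity is linear in the noise rate, that method needs a degree at least inversely proportional to the squared error. At squared error $\varepsilon/d$, this is no better than the trivial degree $d$. Theorem 1 reaches the same error with degree $O(\log^2(d/\varepsilon))$.

### 3.2 Learning Guarantees with Early-Stopping

The algorithm uses $n$ independent samples of $q_\delta$, which can be made by masking samples of $q_0$. Its parameters are a degree $K$ and a floor $\theta\le1/S$.

1. Give the elements of each sample independent uniform marks in $[0,\beta]$. This produces $n$ copies of the path $(Y_\alpha)_{\alpha\le\beta}$.
2. For $0<\alpha<\beta$ and $l\in\Omega$, regress $\frac{1-\alpha}{\beta-\alpha}\mathbf 1\{l\in Y_\beta\setminus Y_\alpha\}$ on $Y_\alpha$ by least squares over $\mathcal P_K$. Take the minimum-norm solution and truncate its values to $[-1,1]$.
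3. At each masked position, project the vector of $S-1$ predictions onto $\{z\ge0:\sum_a z_a\le1\}$ and add $\theta$ to each entry. At unmasked positions, predict zero. This defines $\hat m_\alpha$.
4. Run the reverse process from $\emptyset$ by uniformization. At each point $\alpha$ of a Poisson process of intensity $2d/(1-\alpha)$ on $(0,\beta)$, add at most one element, choosing $l$ with probability $\hat m_\alpha(y,l)/(2d)$.

Up to a scalar factor in the response, step 2 involves at most $nd+1$ distinct regression problems for each $l$.

**Theorem 2.** *Suppose that Assumption 1 holds, and let $\delta>0$ and $0<\varepsilon\le d$. For suitable $\theta$ and*
$$K=O\Big(\kappa\,u^{-\kappa}\log^2\frac{dS}{\varepsilon u}\Big),$$
*the algorithm uses $(dS)^{O(K)}$ samples and expected arithmetic operations, and*
$$\mathbb E\,\mathrm{KL}(q_\delta\|p)\le\mathbb E\,\varepsilon_{\rm score}\le\varepsilon .$$
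*The expectations in this display are over training. Generating one output takes $\mathrm{Pois}(2d\log(1/u))$ score evaluations.*

With a separate mask token, this means that all but about a $\delta$ fraction of the tokens are generated with the correct joint law. Under one more assumption, we can remove a logarithm from the exponent of the sample size.

**Assumption 2 (Bounded Data Scores).** The support of $q_0$ is $\mathcal V^d$, where $\mathcal V$ is $[S]$ or $[S]\setminus\{\mathrm{MASK}\}$. Moreover, $q_0(x)\le Mq_0(x')$ whenever $x,x'\in\mathcal V^d$ differ in one position, where $M\ge1$.

**Theorem 3.** *Let $\delta>0$ and $0<\varepsilon\le1$. There is an integer*
$$k=O\Big(\kappa^2M^2(2/u)^{\kappa}\log\frac{dS}{\varepsilon u}\Big)$$
*with the following property. Suppose that $q_0$ and $q_0'$ satisfy Assumptions 1 and 2 with the same $\kappa,M,\mathcal V$, and that*
$$|\rho(A)-\rho'(A)|\le2(2dS)^{-k}\quad\text{for all }|A|\le k .$$
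*Then the score of $q_0'$, viewed as an estimate of the score of $q_0$, has $\varepsilon_{\rm score}\le\varepsilon$. In particular, $\mathrm{KL}(q_\delta\|q_\delta')\le\varepsilon$. Consequently, $(dS)^{O(k)}$ samples of $q_0$ suffice to reach this error with probability $0.9$.*

The estimator in Theorem 3 searches the class for a law that matches the empirical marginals. We make no claim about its running time.

### 3.3 Learning Guarantees without Early-Stopping

Assumption 4 of [1] requires the mask to be at least $\gamma$ times as likely as any other token, given the other *observed* tokens. We instead condition on a hidden layer.

**Assumption 3 (Likely Mask Given a Hidden Layer).** There is a random vector $Z=(Z_1,\dots,Z_d)$ with finite range such that:

1. Under every reweighting of its law by a nonnegative product function $\prod_i\lambda_i(Z_i)$ of positive mean, $\mathrm{Var}(\sum_iv_i(Z_i))\le\kappa\sum_i\mathbb Ev_i(Z_i)^2$ for all functions $v_i$. Here $\kappa\ge1$.
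2. Given $Z$, the tokens are independent. Token $i$ has a law depending only on $Z_i$, and equals [MASK] with probability at least $\gamma\in(0,1)$.

For example, consider an Ising model with density proportional to $\exp(\frac12\langle z,Jz\rangle+\langle h,z\rangle)$, where $0\preceq J\preceq(1-1/\kappa)I$. Any $d$ of its spins satisfy the first condition [13]. The interaction matrix may be dense, and the number of other spins is arbitrary.

**Theorem 4.** *Suppose that Assumption 3 holds and $0<\varepsilon\le d$. Run the algorithm on samples of $q_0$ with $\beta=1-\gamma$. Then $\mathbb E\,\mathrm{KL}(q_0\|p)\le\varepsilon$, using $(dS)^{O(K)}$ samples and expected operations, where $K=O\big(\kappa\gamma^{-\kappa}\log^2\frac{dS}{\varepsilon\gamma}\big)$.*

The algorithm never estimates the hidden variables. The result depends on choosing the mask inside the vocabulary, because this makes the data an early-stopped law already.

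If only the error per token matters, as it does for perplexity, Assumption 1 alone gives polynomial time.

**Corollary 1.** *Under Assumption 1, for $0<\varepsilon\le1/2$, one can learn a sampler $p$ with $\mathbb E\,\mathrm{KL}(q_0\|p)\le\varepsilon d$ using $(dS)^{O(K)}$ samples and expected operations. Here $K=(\varepsilon^{-1}\log(2S))^{O(\kappa)}$ does not depend on $d$.*

### 3.4 Lower Bounds

**Theorem 5.** *Fix $\kappa,M>1$ and let $S=2$. There is $c>0$ such that the following holds for all sufficiently large $d$. Suppose that an estimator receives $n$ samples of $q_0$ and, with probability at least $1/2$, returns a law within total variation $1/4$ of $q_\delta$. Suppose that it does so for every $q_0$ satisfying Assumptions 1 and 2 with $\mathcal V=[S]$.*

*(a) If $\delta=0$, then $n\ge2^{cd}$.*

*(b) If $d^{-1/10}\le\delta\le1$, then $n\ge d^{\,c(\log d)/\delta}$.*

*The hard targets $q_\delta$ in (b) satisfy Assumption 3 with $\gamma=1-e^{-\delta}$.*

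All the data laws in Theorem 5 satisfy [1, Assumption 4] with parameter $1/M$. Given their scores, they can therefore be sampled without early stopping. For learning, however, early stopping reduces the sample complexity from exponential to $d^{\Theta(\log d)}$.

## 4 Overview of Key Proof Techniques

**Frequency Inequality (Lemmas 1 and 2):** The *frequency* of a function is its Dirichlet energy divided by its squared norm. For a posterior mean, it is the logarithmic rate at which the squared norm grows as tokens are revealed. We show that it is almost nondecreasing. A function orthogonal to $\mathcal P_K$ starts with frequency at least $K+1$, so masking shrinks it exponentially in $K$.

**Local Expansion (Lemmas 3 and 4):** For a product measure, this decay would prove Theorem 1, because denoising preserves degree. For a general measure, denoising can raise the degree. We address this first when only a fraction $\eta\lesssim1/(\kappa k)$ of the tokens is revealed. In a basis of Appell polynomials, the normal equations for degree $k$ are then a small perturbation of the identity. Their solution is analytic in $\eta$ and approximates the posterior mean to error $e^{-\Omega(k)}$.

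**Extrapolation in the Noise Level (Theorem 1):** Assumption 1 passes to posteriors, so the local expansion is available near every $\alpha$. By analyticity, the posterior mean at $\alpha$ is nearly a linear combination of averaged posterior means at $k$ noisier levels. Each of these is nearly of low degree by the decay estimate. The extra noise is of order $1/k$ and the coefficients have size $e^{O(k)}$, which leads to degree $k^2$.

**Comparing Two Denoisers (Theorem 3):** The difference of two denoisers satisfies the same evolution equation with a bounded linear perturbation. If the marginals of order $k$ agree, this difference is tiny near $\alpha=0$. To become noticeable by time $\beta$, it must reach a frequency of order $k$. It would then keep growing beyond $\beta$ and exceed its trivial upper bound.

## 5 Related Works

**Sampling and estimation for discrete diffusion.** The analyses [1, 2, 9] assume a small score error, and [2] lists score learning as a largely open direction. Minimax rates are known in terms of the state-space size [3] and the support size [4, 5]. Other bounds rely on a smooth embedding [14] or on approximation by a neural network class [15].

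**Learning through polynomial scores.** Polynomial approximation of scores has been used to learn Gaussian mixtures [16, 17]. The closest work on continuous data is [18]. It analyzes polynomial regression of Gaussian scores by pairing the decay of functions orthogonal to polynomials with a bound on the total change of the score along the flow. We pair such decay with an expansion of arbitrarily high order, which gives the superpolynomial rate.

**Low-degree structure under dependence.** Exponential decay under erasure for functions orthogonal to low-degree polynomials is due to [12], under a pinned Poincaré condition. Lemma 2 is a version of that phenomenon under Assumption 1, allowing masks inside the vocabulary. Related results include the local-to-global theorems [19, 20], localization schemes [21], and the continuous results [22, 23].

**Classical tools.** The frequency argument adapts the log-convexity method of Agmon and Nirenberg [24] and Poon [25]. Appell systems for non-Gaussian measures are developed in [26]. Iterating a functional inequality on derivatives is familiar from higher-order concentration [27].

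## 6 Conclusion

Spectral independence alone makes the early-stopped absorbing score learnable in quasi-polynomial time. For bounded data scores, the sample complexity is $d^{\Theta(\log d)}$. It remains open whether the running time can match this bound, and whether the factor $u^{-\kappa}$ is necessary. The results are asymptotic: the constants are large, and Assumption 1 excludes strongly multimodal data.

## Appendix A List of Notations

Unmarked norms and inner products of random variables are in $L^2$. For functions on faces at level $\alpha$, they are in $L^2(\pi_\alpha)$, summed over components if the functions are vector-valued. A dot denotes $\alpha\,d/d\alpha$. We write $g_\alpha=\mathbb E[g(X)\mid Y_\alpha]$, and $y\pm l$ for adding or removing an element.

When $y\cup\{l\}$ is a face, put $D_lF(y)=F(y\cup\{l\})-F(y\setminus\{l\})$. Define
$$\mathcal AF(y)=\sum_{l\in y}D_lF(y),\qquad\mathcal BF(y)=\sum_{l\notin y}\frac{\pi_\alpha(y+l)}{\pi_\alpha(y)}D_lF(y),\qquad\mathcal L=\mathcal A-\mathcal B,$$
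omitting terms with zero coefficient. Summation by parts gives
$$\mathcal E(F,G):=\mathbb E\sum_{l\in Y_\alpha}D_lF(Y_\alpha)\,D_lG(Y_\alpha)=\langle F,\mathcal LG\rangle .$$

## Appendix B Proof of Theorem 1

The four lemmas below hold for any random subset of a finite set that satisfies Assumption 1. They are proved in Appendix G.

First we record the evolution equations. If $\sigma_\alpha$ is obtained by masking a fixed signed measure down to level $\alpha$, direct differentiation gives
$$\dot\sigma_\alpha(y)=|y|\sigma_\alpha(y)-\sum_{l\notin y}\sigma_\alpha(y+l).$$
Let $\varphi_\alpha$ be the conditional expectation, given $Y_\alpha$, of a fixed function of $X$ or of a less masked state. Applying the last display to $\pi_\alpha$ and to $\pi_\alpha\varphi_\alpha$ gives
$$\sum_y\dot\pi_\alpha(y)F(y)=\mathbb E\,\mathcal AF(Y_\alpha),\qquad\dot\varphi_\alpha=-\mathcal B\varphi_\alpha .\tag{3}$$

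**Lemma 1 (Frequency Inequality).** *Let $\varphi_\alpha\ne0$ be vector-valued functions on faces that satisfy $\dot\varphi=-\mathcal B\varphi+r$ on a subinterval of $(0,1)$. Put $V=\|\varphi\|^2$ and $N=\mathcal E(\varphi,\varphi)/V$. Then*
$$|\dot V/V-N|\le2\|r\|/\|\varphi\|,\qquad\dot N\ge-(\kappa-1)\omega N-\|r\|^2/\|\varphi\|^2 .$$

**Lemma 2 (Decay).** *Let $0<\alpha\le\tau<1$ and $k\ge0$. If $f$ is orthogonal to $\mathcal P_k$ in $L^2(\pi_\tau)$, then*
$$\|\mathbb E[f(Y_\tau)\mid Y_\alpha]\|^2\le(\alpha/\tau)^{(k+1)(1-\tau)^{\kappa-1}}\|f\|^2 .$$
*Moreover, every function $f$ satisfies $\mathrm{Var}f(Y_\tau)\le(1-\tau)^{1-\kappa}\mathcal E(f,f)$ at level $\tau$.*

Next we define the Appell polynomials. Let $H_a$ be the space of functions on faces of size $a$, with inner product $\langle h,h'\rangle=\sum_A\rho(A)h(A)h'(A)$. Given $h\in H_a$, define $c_h$ on faces of size at most $a$ as follows. It equals $h$ on faces of size $a$, and its other values are determined, in decreasing order of size, by
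$$\sum_{A\supseteq B}\rho(A)c_h(A)=0\qquad\text{for every face $B$ with }|B|<a .$$
Put
$$Q_h^\eta(y)=\sum_{A\subseteq y}\eta^{a-|A|}c_h(A),\qquad Q_h=Q_h^1 .$$
Write $D_B=\prod_{l\in B}D_l$. For $B\subseteq X$ with $|B|\le a$, these definitions give
$$\mathbb E[D_BQ_h^\eta(Y_\eta)\mid X]=\eta^{a-|B|}D_BQ_h(X).\tag{4}$$
They also give $\mathbb E[D_BQ_h(X)\mid B\subseteq X]=0$ when $|B|<a$, and $D_BQ_h=h(B)$ when $|B|=a$.

For $h\in H_a$ and $h'\in H_b$, define
$$[h,h']_j=\mathbb E\sum_{B\subseteq X,\ |B|=j}D_BQ_h(X)\,D_BQ_{h'}(X).$$
This vanishes for $j>\min(a,b)$. At $j=\min(a,b)$, it equals $\langle h,h'\rangle$ if $a=b$, and zero otherwise.

**Lemma 3 (Appell Bound).** *For $h\in H_a$ and $j<a$, we have $[h,h]_j\le(4\kappa a)^{a-j}\|h\|^2$.*

**Lemma 4 (Local Expansion).** *Let $k\ge1$, $\zeta=2^{-29}/(\kappa k)$ and $\eta_i=i\zeta/(2k)$ for $1\le i\le k$. There are numbers $\lambda_i$, depending only on $k$ and with $\sum_i|\lambda_i|\le(4e)^k$, such that every $g$ satisfies:*

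*(a) For $0<\eta\le\zeta$, the distance from $g_\eta$ to $\mathcal P_k$ is at most $7e^{-k}\|g\|$.*

*(b) $\big\|g_\zeta-\sum_i\lambda_i\mathbb E[g_{\eta_i}\mid Y_\zeta]\big\|\le19e^{-k}\|g\|$.*

We now prove Theorem 1 with $C_0=2^{33}$. Normalize $\|g\|=1$. If $\alpha\le\zeta$, apply Lemma 4(a). Otherwise define $\alpha_0\in(0,\alpha)$ and $\alpha_1,\dots,\alpha_k$ by
$$\alpha=\alpha_0+(1-\alpha_0)\zeta,\qquad\alpha_i=\alpha_0+(1-\alpha_0)\eta_i .$$

Condition on $Y_{\alpha_0}=z$. The set $X\setminus z$ has law $\mu^{z,\alpha_0}$, and the rescaled marks $(U_l-\alpha_0)/(1-\alpha_0)$ of its elements are independent and uniform. This law satisfies Assumption 1, because
$$(\mu^{z,\alpha_0})^{y,\eta}=\mu^{z\cup y,\ \alpha_0+(1-\alpha_0)\eta}.$$
Also, by the Markov property, conditioning on $Y_{\alpha_0}$ in addition to $Y_{\alpha_i}$ or $Y_\alpha$ does not change the posterior mean. Apply Lemma 4(b) to $g(z\cup\cdot)$, square, and average over $z$. We obtain
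$$\Big\|g_\alpha-\sum_i\lambda_i\mathbb E[g_{\alpha_i}\mid Y_{\alpha_0},Y_\alpha]\Big\|\le19e^{-k}.\tag{5}$$

Let $f$ be a unit vector orthogonal to $\mathcal P_K$ in $L^2(\pi_\alpha)$. Since $\alpha-\alpha_i\ge(1-\alpha)\zeta/2$, we have $\alpha_i/\alpha\le e^{-(1-\alpha)\zeta/2}$. Lemma 2 and $\|g_{\alpha_i}\|\le1$ give
$$|\mathbb E[f(Y_\alpha)g_{\alpha_i}]|\le\|\mathbb E[f(Y_\alpha)\mid Y_{\alpha_i}]\|\le e^{-K(1-\alpha)^\kappa\zeta/4}\le e^{-4k}.$$
Combining this with (5),
$$|\mathbb E[f(Y_\alpha)g_\alpha]|\le19e^{-k}+(4e)^ke^{-4k}\le20e^{-k}.$$
The supremum of the left side over such $f$ is the distance from $g_\alpha$ to $\mathcal P_K$. ∎

## Appendix C Proof of Theorem 2

We use the following result [28, Theorem 11.3]. Suppose that a regression function satisfies $|m|\le1$ and that the conditional variance of the response is at most $\sigma^2$. Fit least squares to $n$ independent observations over a linear space $\mathcal F$ of dimension at most $D$, and truncate to $[-1,1]$. The resulting estimate $\tilde m$ satisfies
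$$\mathbb E\|\tilde m-m\|^2\le C\max(\sigma^2,1)\frac{D(1+\log n)}n+8\inf_{f\in\mathcal F}\|f-m\|^2,$$
where $C$ is universal.

Choose
$$\xi=\frac{\varepsilon u}{4dS},\qquad\theta=\frac\xi S,\qquad k=\Big\lceil\log\frac{80}\xi\Big\rceil,\qquad K=\lceil C_0\kappa k^2u^{-\kappa}\rceil,\qquad D=(dS)^K .$$
The response in step 2 has conditional mean $m_\alpha(\cdot,l)$ and conditional variance at most $1/(\beta-\alpha)$. Moreover,
$$m_\alpha(y,l)=\mathbb P(l\in X\mid Y_\alpha=y)-\mathbf 1\{l\in y\}.$$
By Theorem 1, its squared distance from $\mathcal P_K$ is at most $400e^{-2k}\rho(\{l\})$.

The squared regression error never exceeds $4$, and $\min(4,z)\le2\sqrt z$. Using also $\sum_l\rho(\{l\})\le d$, we get
$$\int_0^\beta\sum_l\mathbb E\|\tilde m_\alpha(\cdot,l)-m_\alpha(\cdot,l)\|^2d\alpha\le4dS\sqrt{\frac{CD(1+\log n)}n}+3200e^{-2k}d .$$
The second term is at most $\xi^2d/2$. Since $1/\xi\le e^K$, the first is also at most $\xi^2d/2$ for some $n=(dS)^{O(K)}$.

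At unmasked positions, both $m$ and $\hat m$ vanish. At a masked position, the true vector lies in the convex set of step 3, so projecting does not increase the squared error. If $\bar m$ is a projected entry, then
$$\Phi(m,\bar m+\theta)\le\frac{(m-\bar m-\theta)^2}\theta\le\frac{2(m-\bar m)^2}\theta+2\theta .$$
Substituting in (2) and using $1-\alpha\ge u$,
$$\mathbb E\,\varepsilon_{\rm score}\le\frac1u\Big(\frac{2\xi^2d}\theta+2\theta dS\Big)\le\frac{4\xi dS}u=\varepsilon .$$

Finally, $\sum_l\hat m_\alpha(y,l)\le2d$, so step 4 simulates the estimated process exactly. Its Poisson process has total mean $2d\log(1/u)$. All the regressions together take $\mathrm{poly}(n,D,d,S)$ operations. ∎

## Appendix D Proof of Theorem 3

Primes refer to $q_0'$. The two laws have the same faces. Define the vector-valued function
$$\varphi_\alpha(y)=\big(m_\alpha(y,l)-m'_\alpha(y,l)\big)_{l\in\Omega},$$
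and let $V(\alpha)=\|\varphi_\alpha\|^2$ under $\pi_\alpha$. Each entry is at most $1$ in absolute value, and their absolute values sum to at most $2d$. Hence $V\le2d$. Put
$$L=\kappa M,\qquad\xi=\frac{\varepsilon u^2}{MS},\qquad R=\log\frac{2d}\xi+2L\log\frac2u+L^2,\qquad k=\lceil3+3R(2/u)^\kappa\rceil .$$
We will show that $V\le\xi$ on $(0,\beta]$.

**Step 1: an equation for the difference.** Fix $y$, and let $\lambda(a)$ equal $1-\alpha$ for a non-mask token and $1$ for the mask. Under the posterior, condition on all positions except one masked position. By Assumption 2, each non-mask token then has probability within a factor $M$ of
$$c_\alpha=\frac{1-\alpha}{\sum_{a\in\mathcal V}\lambda(a)}\ge\frac{1-\alpha}S .$$
Averaging, we find that every $l$ at a masked position satisfies
$$c_\alpha/M\le m'_\alpha(y,l)\le Mc_\alpha .\tag{6}$$

Let $\Sigma$ be the covariance matrix of $\mathbf 1_W$ under the primed posterior, and let $\Delta=\mathrm{diag}(m'_\alpha(y,\cdot))$. Restrict both to masked positions. Assumption 1 says that $0\preceq\Sigma\preceq\kappa\Delta$. Together with (6), this gives
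$$\|\Sigma\Delta^{-1}\|_{\rm op}\le\|\Delta^{1/2}\|_{\rm op}\,\kappa\,\|\Delta^{-1/2}\|_{\rm op}\le L .$$

Let $F'_l(y)=\mathbb P'(l\in X\mid Y_\alpha=y)$. Revealing $j$ conditions the posterior on $j\in W$, so $D_jF'_l(y)=\Sigma_{lj}/\Delta_{jj}$. Apply (3) to the posterior means of $\mathbf 1\{l\in X\}$ under both laws and subtract. This gives
$$\dot\varphi=-\mathcal B\varphi+r,\qquad r=(\mathcal B'-\mathcal B)F'=-\omega\Sigma\Delta^{-1}\varphi,$$
with zero entries at unmasked positions. Thus $\|r\|\le\omega L\|\varphi\|$.

The equation for $\varphi$ is linear and homogeneous. So either $V$ vanishes identically and we are done, or $V>0$ on $(0,1)$. In the second case, Lemma 1 gives
$$\Big|\frac d{d\alpha}\log V-\frac N\alpha\Big|\le\frac{2L}{1-\alpha},\qquad\frac d{d\alpha}\big[N(1-\alpha)^{1-\kappa}\big]\ge-L^2(1-\alpha)^{-1-\kappa}.\tag{7}$$

**Step 2: the difference is small near zero.** Put $x=1/(2dS)\le1/4$. By (1), for $l\notin y$,
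$$\pi_\alpha(y)\varphi_{\alpha,l}(y)=\omega^{-1}(\pi_\alpha-\pi'_\alpha)(y+l)-(\pi_\alpha-\pi'_\alpha)(y)\,m'_\alpha(y,l).$$
Summing absolute values gives $V(\alpha)\le(d/\alpha)\|\pi_\alpha-\pi'_\alpha\|_1$.

By inclusion–exclusion, $\pi_\alpha(y)=\sum_{A\supseteq y}(-1)^{|A\setminus y|}\alpha^{|A|}\rho(A)$. Also $\sum_{|A|=j}\rho(A)\le d^j$. If $\alpha\le x^2$, then $2\alpha dS\le x$, and so
$$\|\pi_\alpha-\pi'_\alpha\|_1\le2x^k\sum_{j=1}^k(2\alpha dS)^j+2\sum_{j>k}(2\alpha d)^j\le16\alpha dSx^k .$$
Hence $V(\alpha)\le x^{k-3}\le\xi$ for $\alpha\le x^2$.

**Step 3: the difference stays small.** Suppose that $V(\alpha)>\xi$ for some $\alpha\in(x^2,\beta]$. The first inequality in (7) gives
$$\int_{x^2}^\alpha N(s)\frac{ds}s\ge(k-3)\log\frac1x-R .$$
The interval has logarithmic length at most $2\log(1/x)$, and $\log(1/x)\ge1$. So some $\alpha_*\in[x^2,\alpha]$ satisfies
$$N(\alpha_*)\ge(k-3-R)/2\ge R(2/u)^\kappa .$$
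Put $\bar\beta=1-u/2$. Integrating the second inequality in (7) from $\alpha_*$, we find that every $s\in[\alpha_*,\bar\beta]$ satisfies
$$N(s)\ge(1-s)^{\kappa-1}(R-L^2)(2/u)^\kappa\ge(2/u)(R-L^2).$$
The interval $[\alpha,\bar\beta]$ has length at least $u/2$. The first inequality in (7) now gives
$$\log\frac{V(\bar\beta)}{V(\alpha)}\ge R-L^2-2L\log\frac2u=\log\frac{2d}\xi .$$
Thus $V(\bar\beta)>2d$, a contradiction.

**Step 4: conclusion.** By (6), $m'_\alpha\ge u/(MS)$ at masked positions when $\alpha\le\beta$. Therefore (2) gives $\varepsilon_{\rm score}\le\xi MS/u^2=\varepsilon$.

By Hoeffding's inequality, $O(x^{-2k}k\log(dS))$ samples estimate all the numbers $\rho(A)$, $|A|\le k$, within $x^k$ with probability $0.9$. Choose any $q_0'$ in the class that matches these estimates within $x^k$. On the same event, $q_0$ is such a law, and every such choice satisfies the hypothesis of the theorem. ∎

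## Appendix E Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Define a sequence $X'$ with the same hidden layer by dividing each non-mask emission probability by $1-\gamma$ and giving the remaining mass to the mask. Assumption 3 makes this a valid emission law. Masking each token of $X'$ with probability $\gamma$ gives exactly $q_0$. By Theorem 2, it suffices to check Assumption 1 for $X'$.

Each posterior of $X'$ is obtained by reweighting the joint law of $(Z,X')$ by a product function of the tokens. After this reweighting, the tokens are still independent given $Z$, and token $i$ still depends only on $Z_i$. The law of $Z$ has been reweighted by a product function.

Let $T_i$ be the contribution of position $i$ to $\sum_{l\in W}v_l$. The law of total variance gives
$$\mathrm{Var}\sum_iT_i\le\sum_i\mathbb E\,\mathrm{Var}(T_i\mid Z_i)+\kappa\sum_i\mathbb E\big[\mathbb E[T_i\mid Z_i]^2\big]\le\kappa\sum_i\mathbb ET_i^2 .$$
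Since $\sum_iT_i^2=\sum_{l\in W}v_l^2$, this is Assumption 1. ∎

**Corollary 1.** Choose $u\asymp\varepsilon/\log(S/\varepsilon)$ so that
$$-\log(1-u)+u\log(S/u)\le\varepsilon/2 .$$
Apply Theorem 2 with error $\varepsilon d/2$, and call the output law $\tilde p$. The required degree is independent of $d$ and has the stated size.

Now replace each output token, independently with probability $u$, by a uniform token. Call this kernel $T$ and the resulting law $p$. The chain rule and data processing give
$$\mathrm{KL}(q_0\|p)\le\mathrm{KL}(q_\delta\|\tilde p)-\mathbb E\log T(X\mid Y_\beta).$$
At each position, $X$ and $Y_\beta$ differ with probability at most $u$. So the last term contributes at most $\varepsilon d/2$. ∎

## Appendix F Proof of Theorem 5

**The family.** Fix $\vartheta\in(0,1/2]$ so small that $r=(1+\vartheta)/(1-\vartheta)$ satisfies $r\le M$ and $r^2\le\kappa$. Encode the mask by $-1$ and the other token by $+1$. Let $h$ be a function on $\{\pm1\}^b$ with mean zero and $|h|\le1$. Let $q_0$ consist of $T$ independent blocks with law $2^{-b}(1+\vartheta h)$, followed by $d-Tb$ independent uniform bits.

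Assumption 2 is immediate. After any product reweighting, the blocks remain independent, and each has density in $[1/r,r]$ with respect to a product law $\nu$. Within a block,
$$\mathrm{Var}\sum_iv_i\le r\,\mathrm{Var}_\nu\sum_iv_i\le r\sum_i\mathbb E_\nu v_i^2\le r^2\sum_i\mathbb Ev_i^2 .$$
Summing over blocks proves Assumption 1. It also shows that, for $\delta>0$, the law $q_\delta$ satisfies Assumption 3 with $Z\sim q_0$.

**Separation.** After masking, a block has density $1+\vartheta F$ with respect to the masked uniform law. Here $F$ is the conditional expectation of $h$ under the uniform prior, so $|F|\le1$. Two such blocks have Hellinger affinity at most $1-\vartheta^2\|F-F'\|^2/12$. Affinities multiply over blocks. Hence the two laws $q_\delta$ are at total variation distance at least $1-1/e>1/2$ whenever
$$T\vartheta^2\|F-F'\|^2\ge12.\tag{8}$$

A Hamming ball of radius $D/4$ has measure at most $e^{-D/8}$ in $\{\pm1\}^D$. By greedy selection, any subset of measure at least $1/2$ therefore contains a code of size at least $e^{D/8}/2$ and distance at least $D/4$.

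Suppose that such a code indexes functions $h_\sigma$ satisfying (8) pairwise. The estimator then identifies $\sigma$ with probability at least $1/2$. Each sample carries at most $d$ bits, so Fano's inequality gives $n=\Omega(D/d)$ for large $D$.

**Part (a).** Take $T=\lceil12/\vartheta^2\rceil$, $b=\lfloor d/T\rfloor$ and $D=2^{b-1}$. Let $h_\sigma(z)=z_1\sigma_{(z_2,\dots,z_b)}$. Here $F=h_\sigma$, and distinct codewords give $\|F-F'\|^2\ge1$. So (8) holds and $n\ge2^{cd}$.

**Part (b).** Take
$$b=\lfloor d^{1/4}\rfloor,\qquad T=\lfloor d/b\rfloor,\qquad k=\Big\lfloor\frac{\log d}{8\delta}\Big\rfloor,\qquad D=\binom bk,$$
$$h_\sigma(z)=\frac1{\sqrt{4bD}}\sum_{|A|=k}\sigma_A\prod_{i\in A}z_i .$$
By Hoeffding's inequality and a union bound, $\max|h_\sigma|>1$ for at most a fraction $2^{b+1}e^{-2b}\le1/2$ of the sign vectors. Choose the code among the others.

The conditional mean of a uniform bit is $1$ when the bit is observed as non-mask, and $-\beta/(2-\beta)$ otherwise. These conditional means are independent and centered, with second moment $\beta/(2-\beta)\ge e^{-2\delta}$. For distinct codewords, orthogonality gives
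$$\|F-F'\|^2\ge\frac{e^{-2\delta k}}{4b}\ge\frac{d^{-1/2}}4 .$$
Since $T\ge d^{3/4}/2$, condition (8) holds for large $d$. In the stated range of $\delta$, large $d$ also gives $b/k\ge d^{1/8}$ and $k\ge(\log d)/(16\delta)$. Therefore $D\ge(b/k)^k\ge d^{(\log d)/(128\delta)}$, which proves the claim. ∎

## Appendix G Proofs of Supporting Lemmas

### G.1 Proof of Lemma 1

We compute $\dot V$ and $\dot J$, where $J=\mathcal E(\varphi,\varphi)$, for a single component. The resulting formulas add over components. By (3),
$$\dot V=\mathbb E\mathcal A(\varphi^2)-2\langle\varphi,\mathcal B\varphi\rangle+2\langle\varphi,r\rangle=J+2\langle\varphi,r\rangle .$$
This proves the first inequality.

Let $\Gamma(y)=\sum_{l\in y}(D_l\varphi(y))^2$, so that $J=\mathbb E\Gamma$. Using (3) and $\mathcal A=\mathcal L+\mathcal B$,
$$\begin{aligned}\dot J&=\mathbb E\mathcal A\Gamma+2\langle\mathcal L\varphi,-\mathcal B\varphi+r\rangle\\&=\|\mathcal L\varphi\|^2+2\langle\mathcal L\varphi,r\rangle+\|\mathcal B\varphi\|^2+\mathbb E\big[\mathcal A\Gamma-(\mathcal A\varphi)^2\big].\end{aligned}\tag{9}$$

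The diagonal terms in $\mathcal A\Gamma(y)-(\mathcal A\varphi(y))^2$ cancel. For distinct $l,j\in y$, put $z=y-l-j$, $a=D_l\varphi(z)$, $b=D_j\varphi(z)$ and $c=D_lD_j\varphi(z)$. The ordered pairs $(l,j)$ and $(j,l)$ together contribute
$$(a+c)^2-a^2+(b+c)^2-b^2-2(a+c)(b+c)=-2ab .$$
Consequently,
$$\mathbb E\big[\mathcal A\Gamma-(\mathcal A\varphi)^2\big]=-\sum_z\ \sum_{l,j\notin z,\ l\ne j}\pi_\alpha(z+l+j)\,D_l\varphi(z)D_j\varphi(z).$$

For a fixed face $z$, put $v_l=D_l\varphi(z)$ and let $W\sim\mu^{z,\alpha}$. By (1), $\mathcal B\varphi(z)=\omega\,\mathbb E\sum_{l\in W}v_l$. Using (1) again, the last two terms of (9) add up to
$$-\omega^2\sum_z\pi_\alpha(z)\Big[\mathrm{Var}\Big(\sum_{l\in W}v_l\Big)-\mathbb E\sum_{l\in W}v_l^2\Big].$$
Also $J=\omega\sum_z\pi_\alpha(z)\,\mathbb E\sum_{l\in W}v_l^2$. So Assumption 1 bounds the last display below by $-(\kappa-1)\omega J$, and
$$\dot J\ge\|\mathcal L\varphi+r\|^2-\|r\|^2-(\kappa-1)\omega J .$$

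On the other hand, the Cauchy–Schwarz inequality gives
$$J\dot V=\langle\varphi,\mathcal L\varphi+r\rangle^2-\langle\varphi,r\rangle^2\le V\|\mathcal L\varphi+r\|^2 .$$
Substituting both bounds in $\dot N=\dot J/V-J\dot V/V^2$ proves the second inequality. ∎

### G.2 Proof of Lemma 2

Assume $f\ne0$, and put $\varphi_\alpha(y)=\mathbb E[f(Y_\tau)\mid Y_\alpha=y]$. This solves the linear equation in (3), so $V>0$ on $(0,\tau]$. By inclusion–exclusion,
$$\pi_\alpha(y)\varphi_\alpha(y)=\sum_{A\supseteq y}(-1)^{|A\setminus y|}(\alpha/\tau)^{|A|}\,\mathbb E\big[f(Y_\tau)\mathbf 1\{A\subseteq Y_\tau\}\big].$$
The terms with $|A|\le k$ vanish. As $\alpha\to0$, the sum is therefore $O(\alpha^{\max(|y|,k+1)})$, while $\pi_\alpha(y)\sim\rho(y)\alpha^{|y|}$. Hence $V=O(\alpha^{k+1})$.

Since $V$ is a rational function of $\alpha$, the frequency $N=\dot V/V$ tends to its order of vanishing at zero, which is at least $k+1$. Lemma 1 with $r=0$ shows that $N(\alpha)(1-\alpha)^{1-\kappa}$ is nondecreasing. Thus
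$$N(\alpha)\ge(k+1)(1-\tau)^{\kappa-1}\qquad\text{for }0<\alpha\le\tau .$$
Integrating against $d\alpha/\alpha$ proves the first claim. Taking $k=0$ and $\alpha=\tau$, with $f$ centered, proves the second. ∎

### G.3 Proof of Lemma 3

Take $\alpha=1/(2\kappa)$. Bernoulli's inequality gives $(1-\alpha)^{1-\kappa}\le2$. Define
$$G_j=\mathbb E\sum_{B\subseteq X,\ |B|=j}\big(D_BQ_h^\alpha(Y_\alpha)\big)^2,$$
so that $G_a=\|h\|^2$.

Fix a face $B$ of size $j<a$ and condition on $B\subseteq X$. The set $Y_\alpha\setminus B$ is then the level-$\alpha$ state for $\mu^{B,0}$, a law that satisfies Assumption 1. The variable $D_BQ_h^\alpha(Y_\alpha)$ depends only on this set, and it has mean zero by (4). The second part of Lemma 2 gives
$$G_j\le2\,\mathbb E\sum_{B\subseteq X,\ |B|=j}\ \sum_{l\in Y_\alpha\setminus B}\big(D_{B+l}Q_h^\alpha(Y_\alpha)\big)^2=2\alpha(j+1)G_{j+1}.$$
The equality holds because $D_{B+l}Q_h^\alpha(Y_\alpha)$ does not depend on $U_l$.

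Iterating gives $G_j\le(2\alpha a)^{a-j}\|h\|^2$. By (4) and Jensen's inequality, $G_j\ge\alpha^{2(a-j)}[h,h]_j$. Since $2a/\alpha=4\kappa a$, the lemma follows. ∎

### G.4 Proof of Lemma 4

Normalize $\|g\|=1$. Put
$$\Lambda=\sqrt{4\kappa k},\qquad\tau=\frac1{128\Lambda^2}=2^{20}\zeta .$$
Let $h\in H_a$ and $h'\in H_b$ with $a,b\le k$. For $j\le\min(a,b)$, Lemma 3 and Cauchy–Schwarz give
$$|[h,h']_j|\le\Lambda^{a+b-2j}\|h\|\,\|h'\|.\tag{10}$$

**Step 1: a Gram identity.** Let $(w_l)$ be i.i.d. variables, independent of $X$, with mean $\eta$ and variance $\sigma^2$. Define
$$Q_h^\eta[w]=\sum_{A\subseteq X}\eta^{a-|A|}c_h(A)\prod_{l\in A}w_l=\sum_{B\subseteq X}\eta^{a-|B|}D_BQ_h(X)\prod_{l\in B}(w_l-\eta).$$
For $w_l=\mathbf 1\{U_l\le\eta\}$, this is $Q_h^\eta(Y_\eta)$. Given $X$, the products in the last sum are orthogonal. Hence
$$\mathbb E\,Q_h^\eta[w]\,Q_{h'}^\eta[w]=\sum_{j\le\min(a,b)}\sigma^{2j}\eta^{a+b-2j}[h,h']_j .\tag{11}$$
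Summing a geometric series with the help of (10), we obtain
$$\|Q_h^\eta[w]\|\le\sqrt2\,s^{a/2}\|h\|\qquad\text{if }\sigma^2\le s\text{ and }\eta^2\Lambda^2\le s/2 .\tag{12}$$

**Step 2: the normal equations.** For complex $\eta$ with $|\eta|\le\tau$, consider the following system for $\mathbf h=(h_0,\dots,h_k)$ in the complexification of $\bigoplus_{a\le k}H_a$:
$$\sum_{a\le k}\ \sum_{j\le\min(a,b)}(1-\eta)^j\eta^{a-j}[h_a,h']_j=\mathbb E[g(X)Q_{h'}(X)]\qquad(h'\in H_b,\ b\le k).\tag{13}$$
Identify each $H_b$ with its dual, and write the system as $(I+R(\eta))\mathbf h=\mathbf g$. Use the norm
$$\|\mathbf h\|_*=\max_a(4\Lambda)^{-a}\|h_a\| .$$
By (10) with $j=0$, we have $\|Q_{h'}(X)\|\le\Lambda^b\|h'\|$. Hence $\|\mathbf g\|_*\le1$.

The terms with $j=\min(a,b)$ contribute only $(1-\eta)^bh_b$ to row $b$. Bounding the other terms by (10),
$$\begin{aligned}\|R(\eta)\|_*&\le(e^{k\tau}-1)+e^{k\tau}\max_b\sum_a\sum_{j<\min(a,b)}(4\Lambda^2\tau)^{a-j}4^{-(b-j)}\\&\le(e^{1/512}-1)+e^{1/512}\cdot\frac1{31}\cdot\frac13<\frac12 .\end{aligned}$$
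So the system has a unique solution, which is holomorphic in a neighborhood of the disc $|\eta|\le\tau$ and real for real $\eta$. On that disc,
$$\|h_a(\eta)\|\le2(4\Lambda)^a.\tag{14}$$

For real $0<\eta\le\tau$, put $P_\eta=\sum_aQ^\eta_{h_a(\eta)}$. Multiply (13) by $\eta^b$, and apply (11) with $\sigma^2=\eta(1-\eta)$ on the left and (4) on the right. This gives
$$\mathbb E\big[P_\eta(Y_\eta)Q_{h'}^\eta(Y_\eta)\big]=\mathbb E\big[g(X)Q_{h'}^\eta(Y_\eta)\big].$$
By triangularity, the polynomials $Q_{h'}^\eta$ span $\mathcal P_k$ on faces. So $P_\eta(Y_\eta)$ is the orthogonal projection of $g_\eta$ onto $\mathcal P_k$.

**Step 3: the projection error.** We write the error as the posterior mean of a function of bounded norm at level $\tau$. Take
$$w_l=\begin{cases}1,&U_l\le\tau,\\-(\tau-\eta)/(1-\tau),&U_l>\tau.\end{cases}$$
The conditional mean of $w_l$ is $1$ given $U_l\le\eta$, and $0$ given $U_l>\eta$. So its mean is $\eta$. Its variance is at most $2\tau$.

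The variable $\widetilde P=\sum_aQ^\eta_{h_a(\eta)}[w]$ is a function of $(X,Y_\tau)$, and
$$\mathbb E[\widetilde P\mid X,Y_\eta]=P_\eta(Y_\eta).$$
By (12) with $s=2\tau$ and (14), we have $\|\widetilde P\|\le2\sqrt2\sum_a2^{-a}\le6$.

Put $f(Y_\tau)=\mathbb E[g(X)-\widetilde P\mid Y_\tau]$, so that $\|f\|\le7$. Given $Y_\tau$, the state $Y_\eta$ is independent of $X$. Therefore
$$\mathbb E[f(Y_\tau)\mid Y_\eta]=g_\eta-P_\eta(Y_\eta).$$
For $|A|\le k$, Step 2 now gives
$$0=\mathbb E[f(Y_\tau)\mathbf 1\{A\subseteq Y_\eta\}]=(\eta/\tau)^{|A|}\,\mathbb E[f(Y_\tau)\mathbf 1\{A\subseteq Y_\tau\}].$$
So $f$ is orthogonal to $\mathcal P_k$. Since $(1-\tau)^{\kappa-1}\ge1/2$, Lemma 2 yields
$$\|g_\eta-P_\eta(Y_\eta)\|\le7(\eta/\tau)^{k/4}\le7\cdot32^{-k}\qquad\text{for }0<\eta\le\zeta .\tag{15}$$
This proves (a).

**Step 4: extrapolation.** Define the holomorphic $L^2$-valued function
$$H(\eta)=\sum_{a\le k}(\eta/\zeta)^a\,Q^\zeta_{h_a(\eta)}(Y_\zeta).$$
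For real $0<\eta\le\zeta$, each element of $Y_\zeta$ belongs to $Y_\eta$ independently with probability $\eta/\zeta$. Expanding in monomials gives $H(\eta)=\mathbb E[P_\eta(Y_\eta)\mid Y_\zeta]$.

On the disc $|\eta|\le\sqrt{\tau\zeta}=2^{10}\zeta$, inequality (12) with $s=\zeta$ and (14) give
$$\|H(\eta)\|\le2\sqrt2\sum_a(4\Lambda\sqrt\tau)^a\le6 .$$
Let $T$ be the Taylor polynomial of $H$ at zero, of degree $k-1$. Cauchy's estimates give $\|H(\eta)-T(\eta)\|\le12\cdot2^{-10k}$ for $|\eta|\le\zeta$. Together with (15), this gives
$$\|\mathbb E[g_\eta\mid Y_\zeta]-T(\eta)\|\le19\cdot32^{-k}\qquad\text{for }0<\eta\le\zeta .\tag{16}$$

By Lagrange interpolation, $T(\zeta)=\sum_i\lambda_iT(\eta_i)$, where $\lambda_i=\prod_{j\ne i}(2k-j)/(i-j)$. These weights satisfy
$$\sum_i|\lambda_i|\le\sum_{i=1}^k\frac{(2k)^{k-1}}{(i-1)!\,(k-i)!}=4^{k-1}\frac{k^k}{k!}\le\frac{(4e)^k}4 .$$
Apply (16) at $\zeta$ and at each $\eta_i$. The error in (b) is then at most
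$$19\cdot32^{-k}\Big(1+\sum_i|\lambda_i|\Big)\le19(e/8)^k\le19e^{-k}.\qquad∎$$
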